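# Heavy-Traffic Delay-Optimal Load Balancing with a Fading Tilt: A Sharp Integral Test and a Critical Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wu, Tan, Sun and Shroff proved heavy-traffic delay optimality for load balancing policies that never do worse than random routing and regularly shift a fixed probability $\delta$ from the longest queue to the shortest. We determine how fast this tilt may fade as the gap $R$ between those queues grows. We consider a fixed number of heterogeneous servers, a fixed frame length, and bounded i.i.d. arrivals and services, where either the limiting arrival variance or every service variance is positive.

For a nonincreasing profile $\delta(R)$, consider all policies that favor short queues at least this much on average over a frame. They are all heavy-traffic delay optimal, for all such arrival laws, if and only if $\int_0^x\delta(s)\,ds/\log x\to\infty$. In that case the mean total queue length stays within a constant of that of the resource-pooled system. For fixed laws and the borderline profile $c/R$, we find an explicit constant $c^*$ such that the whole class is optimal exactly when $c\ge c^*$.

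## 1 Introduction

A dispatcher that feeds parallel servers must keep them from idling while work waits elsewhere. It is called heavy-traffic delay optimal if, as the spare capacity $\epsilon$ tends to zero, its mean backlog matches that of one pooled server to first order.

Zhou et al. [1] showed that a mild preference for short queues achieves this. A policy in their class $\Pi$ is tilted toward short queues in every slot. Once every $T$ slots, it also moves probability at least $\delta$ from the longest queue to the shortest. Their main theorem states that each such policy is throughput optimal and heavy-traffic delay optimal.

Every fixed $\delta>0$ works, whereas random routing, with $\delta=0$, does not. The theorem therefore does not locate the boundary of optimality. To locate it, we let the tilt be a nonincreasing function $\delta(R)$ of the queue spread $R$. Under Assumptions 1–3 below, with $T$ and the number of servers fixed, our contributions are as follows.

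- **A necessary and sufficient test.** The class $\Pi[\delta]$ defined by a profile $\delta$ is optimal for all arrival laws if and only if $\int_0^x\delta/\log x\to\infty$ (Theorem 1). Membership is a single inequality on average over a frame, so individual slots need not be tilted.
- **Bounded excess.** When the test holds, each policy in the class has a mean backlog within $O(1)$ of the pooled system.
- **A critical constant.** For given laws, the profile $c/R$ guarantees optimality exactly when $c\ge c^*$, where $c^*$ is explicit. When queue lengths are scaled by service rates, we also find the exact worst-case limit below $c^*$ (Theorem 2).

Section 2 sets up the model, Section 3 states the results, and Section 4 proves them. The supporting lemmas are proved in the Appendix.

### 1.1 Related work: fixed versus vanishing preference

**Fixed preference.** The class $\Pi$ rests on the drift method of Eryilmaz and Srikant [2]. Later sufficient conditions allow a long-term average preference [3], arbitrary routing inside a cone [4], and outdated local estimates [5]. Luo and Zubeldia [6] prove optimality for periodically sampled rankings of scaled queue lengths under a strict majorization condition. For a fixed sampling period, their policies and those of [1] belong to our class with a constant profile. The best published error bound we know for join-shortest-queue (JSQ) in this model is $O(\log(1/\epsilon))$ [8].

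**Vanishing preference.** The closest positive result is Proposition 1 of Zhou, Tan and Shroff [4], which permits a tilt of order $\epsilon^\beta$ with $\beta<1$. On the negative side, Banerjee, Budhiraja and Estevez [7] study a rank-based bias of order $\epsilon$ in a Markovian model. They find no state-space collapse, and optimality is approached only as the coefficient of the bias tends to infinity. Our profile $c/R$ is also of order $\epsilon$ when $R$ is of order $1/\epsilon$, yet it is optimal at a finite coefficient. We do not treat the cone geometry of [4] or the growing sampling periods of [6].

**Techniques.** The criticality of drifts of order $1/x$, and the use of scale functions as Lyapunov functions, come from Lamperti's work and its successors [9, 10]. Our correction terms follow the perturbed test function idea [11]. Reducing optimality to a product of backlog and unused service is due to [1, 2, 4]. Using the squared imbalance to disprove optimality appears in the two-server analysis of join-idle-queue in [1].

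### 1.2 Notations

Vectors are in boldface, $\langle\cdot,\cdot\rangle$ is the dot product, and $x_+=\max(x,0)$. Positive constants $C,C_1,\dots$ may change from line to line. They depend neither on $\epsilon$ nor on the state. The terms $O(\cdot)$ and $o(1)$ are uniform in the state, and $o(1)$ refers to $\epsilon\downarrow0$.

## 2 Model and Definitions

### 2.1 Model Description

We use the slotted model of [1], with $N\ge2$ servers.

**Assumption 1 (Service).** The potential services $S_n(t)$ are nonnegative integers bounded by $S_{\max}$. They are i.i.d. in $t$ and independent across $n$, with mean $\mu_n>0$ and variance $\nu_n^2$. Their laws do not depend on $\epsilon$.

Write $\mu_\Sigma=\sum_n\mu_n$ and $w_n=\mu_n/\mu_\Sigma$.

**Assumption 2 (Arrivals).** The arrivals $A_\Sigma(t)$ are i.i.d. nonnegative integers, independent of the services and bounded uniformly in $\epsilon$. Their mean is $\lambda=\mu_\Sigma-\epsilon$, and their variance $\sigma_\epsilon^2$ tends to $\sigma^2$ as $\epsilon\downarrow0$.

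These two assumptions hold throughout. The next is used only where stated.

**Assumption 3 (Nondegeneracy).** Either $\sigma>0$, or $\nu_n>0$ for every $n$.

All arrivals in slot $t$ join one queue $I(t)$. It is chosen independently of $A_\Sigma(t)$ and $\mathbf S(t)$, and has conditional distribution $\mathbf p(t)$ given the past. Put $d_n(t)=A_\Sigma(t)1_{\{I(t)=n\}}-S_n(t)$. Then
$$Q_n(t+1)=(Q_n(t)+d_n(t))_+=Q_n(t)+d_n(t)+U_n(t),$$
where $U_n(t)$ is the unused service.

Slots are grouped into *frames* of fixed length $T$. The state $Z$ at the start of a frame consists of $\mathbf Q$ and the dispatcher's memory, which has finitely many values for each $\mathbf Q$. Given the past, the law of a frame depends only on $Z$. These states therefore form a time-homogeneous Markov chain. The policy may depend on $\epsilon$.

### 2.2 Definitions

Let $\mathbb E_Z$ denote expectation over a frame that starts in $Z$, with slots numbered $0,\dots,T-1$. Let $\mathbb E$ denote expectation in steady state. Our results hold for every choice of stationary law. Put
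$$W=\sum_nQ_n,\qquad \zeta_\epsilon=\sigma_\epsilon^2+\sum_n\nu_n^2,\qquad \zeta=\lim_{\epsilon\downarrow0}\zeta_\epsilon .$$
We measure $W$ at frame starts. Measuring it at another slot changes it by at most a constant. Let $q$ be the length of the resource-pooled queue, which has arrivals $A_\Sigma(t)$ and services $\sum_nS_n(t)$.

**Definition 1.** A policy is *throughput optimal* if, for every $\epsilon>0$ and every initial state, the queue lengths are tight over time. It is *heavy-traffic delay optimal* for the given laws if $\lim\epsilon\mathbb EW=\lim\epsilon\mathbb Eq$. The latter limit is $\zeta/2$.

## 3 Main Results

### 3.1 The Classes $\Pi[\delta]$ and $\Pi_c$

As in [6], fix weights $\gamma_n>0$, here normalized by $\sum_n\gamma_n=N$. The choice $\boldsymbol\gamma=\mathbf 1$ compares queue lengths, as in [1]. The choice $\boldsymbol\gamma=N\mathbf w$ compares expected delays. Define the *spread* and the *gain* by
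$$R=\max_n\frac{Q_n}{\gamma_n}-\min_n\frac{Q_n}{\gamma_n},\qquad 
g(Z)=\mathbb E_Z\sum_{t=0}^{T-1}\sum_n\big(w_n-p_n(t)\big)\frac{Q_n(t)}{\gamma_n}.$$
The gain measures how much shorter the chosen queues are than under proportional random routing.

**Definition 2.** A *profile* is a nonincreasing function $\delta:[0,\infty)\to[0,1]$. A policy belongs to $\Pi[\delta]$ if there is an $R_0$, independent of $\epsilon$, such that
$$g(Z)\ge R\,\delta(R)\qquad\text{whenever }R\ge R_0 .$$

**Definition 3.** For $c\in[0,\infty]$, a policy belongs to $\Pi_c$ if $g$ is bounded below uniformly in $Z$ and $\epsilon$, and
$$\liminf_{\epsilon\downarrow0}\ \inf\{g(Z):R\ge\eta/\epsilon\}\ge c\qquad\text{for every }\eta>0 .$$

Since $|g|\le C(1+R)$, each policy in $\Pi[\delta]$ has gain bounded below. Hence $\Pi[\delta]\subset\Pi_c$ whenever $\liminf_{x\to\infty}x\delta(x)\ge c$.

The following policy meets Definition 2 with equality.

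**Definition 4.** Let $R_0>0$ satisfy $\delta(R_0)\le w_{\min}/2$, and put $\delta_R=\delta(R)1_{\{R\ge R_0\}}$. The *minimal-tilt policy* $\mathrm{MT}(\delta,R_0)$ uses $\mathbf p=\mathbf w$, except in the first slot of each frame. In that slot it moves probability $\delta_R$ from a queue maximizing $Q_n/\gamma_n$ to one minimizing it.

This policy has $g=R\delta_R$ and $\mathbf p(t)\ge\mathbf w/2$.

### 3.2 The Integral Test

**Theorem 1.** Fix $N,T,\boldsymbol\gamma$, the service laws and a profile $\delta$. Every policy in $\Pi[\delta]$ is throughput optimal. Consider the condition
$$\lim_{x\to\infty}\frac1{\log x}\int_0^x\delta(s)\,ds=\infty. \tag{1}$$

(i) Suppose (1) and Assumption 3 hold. Then every policy in $\Pi[\delta]$ satisfies, as $\epsilon\downarrow0$,
$$\mathbb EW-\mathbb Eq=O(1),\qquad \mathbb ER^j=O(1)\quad\text{for every }j\ge1 .$$
In particular, it is heavy-traffic delay optimal.

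(ii) Suppose (1) fails. Then there is a $\sigma_0>0$ such that, for every arrival family with $\sigma\ge\sigma_0$ and all sufficiently large $R_0$, the policy $\mathrm{MT}(\delta,R_0)\in\Pi[\delta]$ is not heavy-traffic delay optimal.

Arrivals taking values in $\{0,M\}$ have $\sigma^2=\mu_\Sigma(M-\mu_\Sigma)$, so the families in (ii) exist. Thus (1) is necessary and sufficient for a guarantee that covers all arrival laws allowed by Assumptions 2 and 3.

The idea behind the test is that the tilt creates a potential well whose depth at spread $x$ is proportional to $\int_0^x\delta$. The number of states with that spread grows polynomially in $x$. Condition (1) says that the well overcomes this growth however large the noise is. The proof is in Sections 4.2 and 4.3.

### 3.3 The Critical Constant

No profile $c/x$ passes the test, so its performance must depend on the laws. Let
$$s_n^2=w_n(\sigma^2+\mu_\Sigma^2)-\mu_n^2+\nu_n^2$$
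be the limiting variance of $d_n(t)$ under proportional random routing, and put
$$c^*=\frac{T}{2\mu_\Sigma}\Big(\sum_n\frac{s_n^2}{\gamma_n}-\frac\zeta N\Big). \tag{2}$$
This constant is positive because $\gamma_n\le N$ and $\sum_ns_n^2>\zeta$.

**Theorem 2.** Fix $N,T,\boldsymbol\gamma$ and the arrival and service laws. Every policy in any $\Pi_c$ is throughput optimal. For finite $c$, let $\mathrm{MT}_c\in\Pi_c$ be any minimal-tilt policy with profile $\min(1,c/x)$.

(i) Under Assumption 3, every policy in $\Pi_{c^*}$ is heavy-traffic delay optimal.

(ii) Under Assumption 3, if $c<c^*$ then $\mathrm{MT}_c$ has $\liminf\epsilon\mathbb EW>\zeta/2$.

(iii) If $\boldsymbol\gamma=N\mathbf w$ and $c\le c^*$, every policy in $\Pi_c$ satisfies
$$\limsup_{\epsilon\downarrow0}\epsilon\mathbb EW\le\frac\zeta2+\frac{N\mu_\Sigma}{T}(c^*-c).$$
For $\mathrm{MT}_c$, the limit exists and equals the right side.

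(iv) Every policy in $\Pi_\infty$ is heavy-traffic delay optimal, even without Assumption 3.

For example, take two servers with constant unit service, $\boldsymbol\gamma=\mathbf 1$ and $T=1$. Then $c^*=(\sigma^2+4)/8$, and $\mathrm{MT}_c$ has $\epsilon\mathbb EW\to\sigma^2/2+4(c^*-c)_+$.

### 3.4 Important Policies in These Classes

**The class $\Pi$.** Sort the scaled lengths as $x_{(1)}\le\dots\le x_{(N)}$, and index $\mathbf p$ and $\mathbf w$ accordingly. Summation by parts gives
$$\sum_i(w_{(i)}-p_{(i)})x_{(i)}=\sum_{j<N}(x_{(j+1)}-x_{(j)})\sum_{i\le j}(p_{(i)}-w_{(i)}). \tag{3}$$
Take $\boldsymbol\gamma=\mathbf 1$. The inner sums are nonnegative for a tilted distribution in the sense of [1], and at least $\delta_0$ for a $\delta_0$-tilted one. Distributions that are equivalent in inner product give the same left side.

A policy in $\Pi$ therefore has $g\ge\delta_0R-O(1)$. It belongs to $\Pi[\delta_0/2]\subset\Pi_\infty$. So Theorem 2(iv) contains the main theorem of [1], and under Assumption 3, Theorem 1 strengthens it to a bounded excess. This covers JSQ, and power-of-$d$ with homogeneous servers.

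**Strict majorization.** Order the queues at the start of a frame. Suppose the inner sums in (3), averaged over the frame in expectation, are all at least $\delta_0>0$. This is the type of condition used in [6]. Then $g\ge T\delta_0R-O(1)$, and the same conclusions follow.

**Vanishing tilts.** A policy that is $\epsilon^\beta$-tilted in every slot, with $\beta<1$, belongs to $\Pi_\infty$. A profile equal to $(\log\log x)/x$ for large $x$ satisfies (1).

Condition (1) does not even require $x\delta(x)$ to stay away from zero. Let $x_k=2^{4^k}$, with $\delta=1$ on $[0,2)$ and $\delta=x_k^{-2}$ on $[x_k,x_{k+1})$. On the latter interval, $\int_0^x\delta\ge\sqrt{x_k}/2$ and $\log x\le4\log x_k$, so (1) holds. Along $\epsilon=x_k^{-5/4}$, the tilt at spreads of order $1/\epsilon$ is only $\epsilon^{8/5}$. Under Assumption 3, the excess is still bounded.

## 4 Proof of Main Results

### 4.1 Preliminaries

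For a function $f$ of the state, $\Delta f$ denotes its change over one frame. Put
$$\mathbf D=\sum_{t<T}\mathbf d(t),\qquad \mathbf U=\sum_{t<T}\mathbf U(t),\qquad u=\mathbb E_Z\|\mathbf U\|_1,\qquad B=\frac1T\mathbb E[Wu].$$
The vectors $\mathbf D$ and $\mathbf U$ are bounded.

We measure imbalance after a bounded shift $\alpha_n=\mu_n-\mathbb E[A_\Sigma^2]/(2\lambda)$. The shift will cancel the dependence of second moments on the policy. Define
$$z_n=\frac{Q_n+\alpha_n}{\gamma_n}-\frac1N\sum_j(Q_j+\alpha_j),\qquad r^2=\sum_n\gamma_nz_n^2,\qquad \hat r=\epsilon r,$$
$$\mathbf y=\mathbf z/r,\qquad \Phi=r\sum_n\gamma_ny_n^3,\qquad X=\langle\mathbf y,\mathbf D\rangle,\qquad v=\mathbb E_ZX^2,$$
with $\mathbf y=\mathbf 0$ when $r=0$.

As a function of $\mathbf Q\in\mathbb R^N$, $r$ is convex. Where $r>0$, we have $\nabla r=\mathbf y$, $\sum\gamma_ny_n=0$ and $\sum\gamma_ny_n^2=1$. Both $r$ and $\Phi$ are homogeneous of degree one in $\mathbf z$, so their $j$th derivatives are $O(r^{1-j})$.

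Let $\ell=4\sqrt{N/\gamma_{\min}}$. Then $|y_n|\le\ell/2$. Since $\max z_n-\min z_n=R+O(1)$,
$$r/\ell\le R\le\ell(r-1)\quad\text{when $r$ or $R$ is large}. \tag{4}$$
If $U_n>0$, then $Q_n\le TS_{\max}$ at the start of the frame, so $z_n=-W/N+O(1)$. Thus
$$r\le C(1+W)\ \text{ always},\qquad W\le C(1+r)\ \text{ when }u>0. \tag{5}$$

Let $\mathbf a$ be a vector determined by $Z$, and let $1\le t\le T$. Conditioning on $I(t-1)$ and everything before it gives
$$\operatorname{Var}_Z\sum_{s<t}\langle\mathbf a,\mathbf d(s)\rangle\ \ge\ \sigma_\epsilon^2\,\mathbb E_Za_{I(t-1)}^2+\sum_n\nu_n^2a_n^2 . \tag{6}$$

We also use the standard *drift bound* [12]: if $f,\varphi\ge0$ and $\mathbb E_Z\Delta f\le C-\varphi(Z)$ for all $Z$, then $\mathbb E\varphi\le C$ under every stationary law.

In the following lemmas, $g$ is bounded below uniformly in $Z$ and $\epsilon$. After Lemma 1, $\epsilon$ is always taken sufficiently small.

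**Lemma 1.** The policy is throughput optimal and has a stationary law. For some $\theta_0>0$, every stationary law satisfies $\mathbb Ee^{\theta_0\epsilon W}\le C$.

This proves the throughput claims in both theorems. It also shows that $\hat r$ is uniformly integrable, and that functions of polynomial growth have zero mean drift in steady state.

**Lemma 2.** We have $\mathbb Eu=T\epsilon$, and
$$\epsilon\mathbb EW=\zeta_\epsilon/2+B+O(\epsilon),\qquad \epsilon\mathbb Eq=\zeta_\epsilon/2+O(\epsilon).$$
If $\zeta>0$, then $\mathbb P(W\le x)\le C\epsilon x$ for all $x\ge1$.

So optimality means $B\to0$, and bounded excess means $B=O(\epsilon)$.

**Lemma 3.** Put $\Lambda=2\mu_\Sigma c^*-2\lambda g-2T\epsilon\langle\mathbf z,\mathbf w\rangle-\frac2NWu$. Then
$$\mathbb E_Z\Delta(r^2)=\Lambda+O(u)+o(1),\qquad r\,\mathbb E_ZX=-\lambda g+O(1+\hat r). \tag{7}$$
For each fixed smooth $h$ on $[0,\infty)$ that is constant near $0$ and near $\infty$,
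$$\mathbb E\big[h(\hat r)\Lambda+\hat r\,h'(\hat r)\,v\big]=o(1). \tag{8}$$

A policy may be able to suppress the radial noise $v$ in some states. The next lemma shows that it must then push $\Phi$ downward.

**Lemma 4.** Under Assumption 3, there is an $a_*>0$ such that
$$\langle\nabla\Phi,\mathbb E_Z\mathbf D\rangle\le-a_*+Cv\qquad\text{whenever }r>0 .$$

The last lemma says that a weakly tilted policy can be optimal only through state-space collapse.

**Lemma 5.** Under Assumption 3, consider a minimal-tilt policy along a sequence $\epsilon\downarrow0$ with $B\to0$. Let $\eta>0$. If $\delta_R\le C\epsilon$ whenever $\hat r\ge\eta$, then $\mathbb E(\hat r-\eta)_+\to0$.

### 4.2 Proof of Theorem 1(i)

**Step 1: a corrected radius.** Let $\kappa(x)=1/x+\epsilon$ and $\psi=\kappa(r)\Phi$, with $\psi=0$ when $r=0$. In this step $r$ is large and $\epsilon$ is small, so $\kappa=\kappa(r)$ is small.

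Since $\Delta r\le\Delta(r^2)/(2r)$, equations (5) and (7) give
$$\mathbb E_Z\Delta r\le-\lambda g/r+C_1\kappa-u/C_1 .$$
We have $\nabla\psi=\kappa\nabla\Phi-\Phi r^{-2}\mathbf y$ and $\nabla^2\psi=O(\kappa/r)$. Taylor's formula and Lemma 4 give
$$\mathbb E_Z\Delta\psi\le\kappa\big(-a_*+C(v+\sqrt v+u+1/r)\big)\le\kappa\big(-a_*/2+C(v+u)\big).$$
Set $\rho=r+2(C_1+3)\psi/a_*$. Then
$$\mathbb E_Z\Delta\rho\le-\lambda g/r-3\kappa-u/C_1+C\kappa(v+u).$$
Also $\Delta\rho=X+O(\|\mathbf U\|_1+\kappa)$, so $v\le C\big(\mathbb E_Z(\Delta\rho)^2+u+\kappa^2\big)$. For small $\kappa$, the terms in $\kappa u$ and $\kappa^3$ are absorbed, leaving
$$\mathbb E_Z\Delta\rho\le-\lambda g/r-2\kappa+C\kappa\,\mathbb E_Z(\Delta\rho)^2 .$$

In every state, $|\rho-r|\le C(1+\epsilon r)$. Hence $r\le C(1+\rho_+)$, and $r/2\le\rho\le2r$ when $\rho$ is large. For large $\rho$, Definition 2 and (4) give $g/r\ge\delta(2\ell\rho)/\ell$. So there are positive constants $a_0,\beta,\bar\rho$ such that
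$$\mathbb E_Z\Delta\rho\le-a_0\delta(2\ell\rho)-\kappa(\rho)+\beta\kappa(\rho)\,\mathbb E_Z(\Delta\rho)^2\qquad(\rho\ge\bar\rho). \tag{9}$$
Finally, $r$ and $\Phi$ are Lipschitz and $\Phi/r$ is bounded. Thus $|\Delta\rho|\le J$ in every state, for a constant $J$.

**Step 2: scale functions.** Let $b=8\beta+2$ and $a_1=\min\{a_0/J^2,1/(4J)\}$. For $a\in\{0,a_1\}$, define
$$h_a(x)=x^{-b}e^{-b\epsilon x}\exp\Big(a\int_0^x\delta(4\ell s)\,ds\Big),\qquad f_a(x)=\int_1^{\max(x,1)}h_a(s)\,ds .$$
Then $h_a'(x)/h_a(x)=a\delta(4\ell x)-b\kappa(x)$ almost everywhere.

Enlarge $\bar\rho$ and restrict $\epsilon$ so that $\bar\rho\ge2J+2$ and $b\kappa(\bar\rho-J)\le1/(4J)$. If $\rho\ge\bar\rho$ and $|x-\rho|\le J$, both $x/\rho$ and $h_a(x)/h_a(\rho)$ lie in $[1/2,2]$. Therefore
$$h_a'(x)\le h_a(\rho)\big(2a\delta(2\ell\rho)-b\kappa(\rho)/4\big).$$
Apply Taylor's formula with integral remainder, and use (9), $aJ^2\le a_0$ and $b/8\ge\beta$. This gives
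$$\mathbb E_Z\Delta f_a(\rho)\le-h_a(\rho)\kappa(\rho)\qquad(\rho\ge\bar\rho). \tag{10}$$
For $\rho<\bar\rho$, the drift is at most $f_a(\bar\rho+J)\le C$.

**Step 3: moments.** By (1), for every $j$,
$$h_{a_1}(x)\ge x^je^{-b\epsilon x}/C_j\qquad(x\ge1). \tag{11}$$
The drift bound applied to (10) now gives $\mathbb E[\rho_+^je^{-b\epsilon\rho_+}]\le C_j$ for every $j$. By Hölder's inequality,
$$\mathbb E\rho_+^j\le\big(\mathbb E[\rho_+^{jm}e^{-b\epsilon\rho_+}]\big)^{1/m}\big(\mathbb Ee^{b\epsilon\rho_+/(m-1)}\big)^{1-1/m}.$$
Since $\rho_+\le C(1+W)$, Lemma 1 bounds the last factor for a large fixed $m$. All moments of $\rho_+$, $r$ and $R$ are therefore bounded uniformly in small $\epsilon$.

**Step 4: excursions.** Write $\rho_k$ and $W_k$ for the values at the start of frame $k$. For $1\le k\le1/\epsilon$, put $x_k=k^{1/(b+2)}$, so that $\epsilon x_k\le1$.

We have $0\le f_0\le1$. By (10), the drift of $f_0$ on $[\bar\rho,x_k]$ is at most $-e^{-b}x_k^{-b-1}$. The mean exit time from this interval is thus at most $e^bx_k^{b+1}$, from any state. Applying Markov's inequality on successive blocks gives
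$$\sup_Z\mathbb P_Z\big(\rho_1,\dots,\rho_k\in[\bar\rho,x_k]\big)\le Ce^{-x_k/C}. \tag{12}$$

Now start below $\bar\rho$, so that $\rho_1\le\bar\rho+J$. From time $1$ until $\rho$ is next below $\bar\rho$, the process $f_{a_1}(\rho)$ is a nonnegative supermartingale. For large $k$, the probability that $\rho$ exceeds $x_k$ during this time is at most $f_{a_1}(\bar\rho+J)/f_{a_1}(x_k)$. By (11), this is $O(x_k^{-j})$ for every $j$. Together with (12), we obtain
$$\sup_{Z:\,\rho<\bar\rho}\mathbb P_Z(\rho_1,\dots,\rho_k\ge\bar\rho)\le C(k+1)^{-4}\qquad(0\le k\le1/\epsilon). \tag{13}$$

**Step 5: bounded excess.** Take a two-sided stationary version of the chain. Let
$$\tau=\inf\{k\ge0:\rho_{-k}<\bar\rho\},\qquad k_\epsilon=\lfloor1/\epsilon\rfloor .$$
By (12) and Step 3,
$$\mathbb P(\tau>k_\epsilon)\le(k_\epsilon+1)\,\mathbb P(\rho>x_{k_\epsilon})+Ce^{-x_{k_\epsilon}/C}=O(\epsilon^2).$$

Suppose $\tau=k$ and $u>0$ at time $0$. Then $\rho_0\le\bar\rho+Jk$, so $W_0\le C(k+1)$ by (5). Increments are bounded, so $W_{-k}\le C(k+1)$ as well.

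For $k\le k_\epsilon$, use the Markov property at time $-k$ and (13). On $\{\tau>k_\epsilon\}$, use (5) and the Cauchy–Schwarz inequality. This gives
$$\mathbb E[Wu]\le C\sum_{k=0}^{k_\epsilon}\frac{\mathbb P\big(W\le C(k+1)\big)}{(k+1)^{3}}+C\Big(\mathbb E(1+r)^2\ \mathbb P(\tau>k_\epsilon)\Big)^{1/2}.$$
Assumption 3 gives $\zeta>0$, so Lemma 2 bounds the sum by $C\epsilon\sum_k(k+1)^{-2}$. The second term is $O(\epsilon)$ too. Thus $B=O(\epsilon)$, and Lemma 2 completes the proof. ∎

### 4.3 Proof of Theorem 1(ii)

**Step 1: choice of scales.** Since (1) fails and $\delta$ is nonincreasing, $\delta(x)\to0$. Put $\tilde\delta(x)=\delta(x/(2\ell))$ and $H(x)=\int_0^x\tilde\delta$. Choose a finite $K>\liminf H(x)/\log x$.

The continuous function $H(x)-K\log x$ is unbounded below on $[1,\infty)$. Hence there are arbitrarily large $L$ at which it attains its minimum over $[1,L]$. For these $L$,
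$$H(L)-H(s)\le K\log(L/s)\quad(1\le s\le L),\qquad \tilde\delta(L)\le K/L . \tag{14}$$
The second bound follows from the first by monotonicity, letting $s\uparrow L$.

Set $\sigma_0^2=32NK\ell\mu_\Sigma/w_{\min}$, which does not depend on the arrival law. Fix an arrival family with $\sigma\ge\sigma_0$, and run $\mathrm{MT}(\delta,R_0)$ with $R_0$ large. By (4), $\delta_R\le\tilde\delta(2r)$.

Fix $\eta>0$, and let $\epsilon=\eta/L$ along the scales above. Suppose, for a contradiction, that the policy is optimal, so that $B\to0$. For $r\ge L/2$ we have $\delta_R\le K/L=K\epsilon/\eta$. Lemma 5 gives
$$\mathbb E(\hat r-\eta/2)_+\to0. \tag{15}$$

**Step 2: a convex test function.** For $x\ge1$, let
$$\varphi(x)=\int_1^x\exp\Big(\frac{H(x)-H(s)}{2K}\Big)ds .$$
Then $\varphi'=1+\tilde\delta\varphi/(2K)$ and $\varphi(x)\ge x-1$, so $\varphi'/\varphi\to0$ at infinity. By (14), $\varphi(L)\le\int_1^L\sqrt{L/s}\,ds\le2L$.

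Define $f$ by $f(0)=0$, with $f'=0$ on $[0,1]$, $f'(x)=\varphi(x)-(x-1)$ on $[1,L]$, and $f'=f'(L)$ beyond $L$. This function is convex and satisfies $0\le f'\le2L$. On $[1,L]$ we have $f''=\tilde\delta\varphi/(2K)$ almost everywhere.

Let $\xi=r(\mathbf Q+\mathbf D)-r(\mathbf Q)$. Convexity of $r$ gives $\xi\ge X$, and Definition 4 gives $\mathbb E_ZX\ge-\ell(\mu_\Sigma\delta_R+T\epsilon)$. Unused service changes $r$ by at most $\ell\|\mathbf U\|_1$. Thus
$$\mathbb E_Z\Delta f(r)\ge\mathcal R-\ell\mu_\Sigma\delta_Rf'(r)-2L\ell(T\epsilon+u), \tag{16}$$
where $\mathcal R=\mathbb E_Z[f(r+\xi)-f(r)-f'(r)\xi]\ge0$.

Consider a state with $\delta_R>0$ and $r\le3L/4$. Here $r$ is large because $R_0$ is large. We have $\xi=X+O(1/r)$, $\mathbf p\ge\mathbf w/2$ and $\sum y_n^2\ge1/N$. So (6) gives
$$\mathbb E_Z\xi^2\ge\sigma^2w_{\min}/(4N).$$
Every $x$ between $r$ and $r+\xi$ satisfies $1\le x\le\min(L,2r)$ and $\varphi(x)\ge\varphi(r)/2$. Hence $f''\ge\delta_R\varphi(r)/(4K)$ there. By the choice of $\sigma_0$, we get $\mathcal R\ge\ell\mu_\Sigma\delta_R\varphi(r)$. Using (4),
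$$\mathcal R-\ell\mu_\Sigma\delta_Rf'(r)\ge\ell\mu_\Sigma\delta_R(r-1)\ge\mu_\Sigma g .$$
This bound also holds when $\delta_R=0$. For $r>3L/4$, its left side is at least $-2\ell\mu_\Sigma K$.

**Step 3: the mean gain is too small.** Take stationary expectations in (16), and use $\mathbb Eu=T\epsilon$:
$$\mu_\Sigma\mathbb E[g;\hat r\le3\eta/4]\le2\ell\mu_\Sigma K\,\mathbb P(\hat r>3\eta/4)+4\ell T\eta .$$
On the complementary event, $g\le(\ell K/\eta)\hat r$. By (15), therefore,
$$\limsup\mathbb Eg\le4\ell T\eta/\mu_\Sigma,\qquad \limsup\mathbb E\hat r\le\eta/2 .$$
Now apply (8) with $h=1$. Since $B\to0$ and $|\epsilon\langle\mathbf z,\mathbf w\rangle|\le\ell\hat r$, it gives $2\mu_\Sigma c^*\le9\ell T\eta$. This is false for small $\eta$, because $c^*>0$. ∎

### 4.4 Proof of Theorem 2

Consider any policy in some $\Pi_c$. Equation (8) with $h=1$ and Lemma 1 give $\mathbb Eg\le C$. Since $g$ is bounded below,
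$$\mathbb E|g|\le C. \tag{17}$$

For $\eta>0$, choose a smooth nondecreasing function $\chi_\eta$ that vanishes near $0$, equals $1$ on $[\eta,\infty)$, and satisfies $x\chi_\eta'(x)\le\eta$. This is possible because $\int_0^\eta dx/x=\infty$.

Let $c\le c^*$. By (4) and Definition 3, a policy in $\Pi_c$ has $g\ge c-o(1)$ wherever $\chi_\eta(\hat r)>0$. Taking $h=\chi_\eta$ in (8) gives
$$\tfrac2N\mathbb E[\chi_\eta(\hat r)Wu]\le2\mu_\Sigma(c^*-c)+2T\epsilon\,\mathbb E|\langle\mathbf z,\mathbf w\rangle|+C\eta+o(1).$$
By (5),
$$\mathbb E[(1-\chi_\eta(\hat r))Wu]\le C(1+\eta/\epsilon)\,\mathbb Eu\le C\eta+o(1).$$
The constants $C$ here do not depend on $\eta$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ yields
$$\limsup B\le\frac{N\mu_\Sigma}T(c^*-c)+N\limsup\epsilon\,\mathbb E|\langle\mathbf z,\mathbf w\rangle| . \tag{18}$$
In particular, a policy in $\Pi_{c^*}$ is optimal if $\hat r\to0$ in probability, since $\hat r$ is uniformly integrable.

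**Part (i).** Let $\varphi\ge0$ be smooth with compact support in $(0,\infty)$. The function $\varphi(\hat r)\Phi$ has bounded gradient and Hessian $O(\epsilon)$. Its mean drift is zero and $\mathbb Eu=T\epsilon$, so
$$0=\mathbb E\big[\varphi(\hat r)\langle\nabla\Phi,\mathbb E_Z\mathbf D\rangle\big]+\mathbb E\big[\epsilon\Phi\,\varphi'(\hat r)\,\mathbb E_ZX\big]+O(\epsilon).$$
On the support of $\varphi$, $\epsilon\Phi$ is bounded, and (7) gives $\mathbb E_ZX=O(\epsilon(1+|g|))$. The second expectation is therefore $O(\epsilon)$ by (17). Lemma 4 now gives
$$\mathbb E\varphi(\hat r)\le C_2\,\mathbb E[\varphi(\hat r)v]+o(1), \tag{19}$$
where $C_2$ does not depend on $\varphi$.

Fix $L>0$, and put $\beta=C_2(2T\ell+1)$. Let $\omega(x)$ be $e^{-\beta x}$ times a smooth, nonincreasing, compactly supported cutoff that equals $1$ on $[0,L]$. The function $h=\chi_\eta\omega$ satisfies $xh'(x)\le\eta-\beta xh(x)$. On its support, $\Lambda\le2T\ell\hat r+o(1)$. So (8) gives
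$$\beta\,\mathbb E[\hat rh(\hat r)v]\le2T\ell\,\mathbb E[\hat rh(\hat r)]+C\eta+o(1).$$
Apply (19) with $\varphi(x)=xh(x)$ to obtain $\mathbb E[\hat rh(\hat r)]\le C\eta+o(1)$.

Since $x\omega(x)\le xh(x)+\eta$ and $\eta$ is arbitrary, $\mathbb E[\hat r\omega(\hat r)]\to0$. Since $L$ is arbitrary and $\hat r$ is tight, $\hat r\to0$ in probability. This proves (i).

**Part (ii).** Suppose $B\to0$ along some sequence. For each $\eta>0$ and small $\epsilon$, equation (4) gives $\delta_R\le c\ell\epsilon/\eta$ whenever $\hat r\ge\eta$. Lemma 5 then gives $\mathbb E\hat r\to0$. Equation (8) with $h=1$ forces $\mathbb Eg\to c^*$. But $\mathrm{MT}_c$ has $g\le c<c^*$ in every state. Hence $\liminf B>0$.

**Part (iii).** If $\boldsymbol\gamma=N\mathbf w$, then $\langle\mathbf z,\mathbf w\rangle=0$. The upper bound follows from (18) and Lemma 2. Equation (8) with $h=1$, together with (17), gives
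$$B=\frac{N\mu_\Sigma}{T}\,(c^*-\mathbb Eg)+o(1).$$
For $\mathrm{MT}_c$ we have $g\le c$, which gives the matching lower bound.

**Part (iv).** For a policy in $\Pi_\infty$, equation (17) and Markov's inequality give $\mathbb P(R\ge\eta/\epsilon)\to0$ for every $\eta>0$. So $\hat r\to0$ in probability. Apply (18) with $c=c^*$. Neither (17) nor (18) used Assumption 3. ∎

## 5 Conclusion

Under Assumptions 1–3, the fixed tilt of the class $\Pi$ can be replaced by a nonincreasing profile, for all arrival laws, exactly when the integral of that profile outgrows the logarithm. The same condition gives a bounded excess over the pooled system. For fixed laws, the boundary among the profiles $c/R$ is the constant (2), and the boundary case is itself optimal.

The necessity statements concern the classes as a whole, and are witnessed by the minimal-tilt policy. We leave open the order of the excess under $\mathrm{MT}_c$ for $c\ge c^*$, and its exact heavy-traffic limit for $c<c^*$ when $\boldsymbol\gamma\ne N\mathbf w$.

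## Appendix

### A Proof of Lemma 1

Given the past, the mean of $\mathbf d(t)$ is
$$\lambda\mathbf p(t)-\boldsymbol\mu=\lambda(\mathbf p(t)-\mathbf w)-\epsilon\mathbf w. \tag{20}$$
Let $V_0=\sum_nQ_n^2/\gamma_n$. Since $(x_+)^2\le x^2$ and $g$ is bounded below,
$$\mathbb E_Z\Delta V_0\le C-2\lambda g-\epsilon W/C\le C-\epsilon W/C .$$
Put $V=(1+\epsilon^2V_0)^{1/2}$. It is comparable to $1+\epsilon W$, and $|\Delta V|\le C\epsilon$. By concavity of the square root,
$$\mathbb E_Z\Delta V\le\epsilon^2(C-\epsilon W/C)/(2V).$$
The right side is at most $C\epsilon^2$ everywhere, and at most $-\epsilon^2/C$ when $V$ exceeds a constant. For a small fixed $\theta>0$, Taylor's formula then gives
$$\mathbb E_Z\Delta e^{\theta V}\le e^{\theta V}\big(\theta\,\mathbb E_Z\Delta V+C\theta^2\epsilon^2\big)\le\epsilon^2\big(C-e^{\theta V}/C\big).$$
Iterating shows that the mean of $e^{\theta V}$ stays bounded over time from every initial state. This proves tightness. The sets $\{W\le x\}$ are finite, so the time-averaged laws have a limit point, which is stationary. The drift bound gives $\mathbb Ee^{\theta V}\le C$. ∎

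### B Proof of Lemma 2

We have $\Delta W=\sum_nD_n+\|\mathbf U\|_1$. The sum $\sum_nD_n$ is independent of $Z$, with mean $-T\epsilon$ and variance $T\zeta_\epsilon$. Zero mean drift of $W$ gives $\mathbb Eu=T\epsilon$. Zero mean drift of $W^2$ then gives
$$0=-2T\epsilon\mathbb EW+2TB+T\zeta_\epsilon+O(\epsilon).$$
The same calculation applies to the pooled queue. There, unused service occurs only when $q\le C$, so the term corresponding to $B$ is $O(\epsilon)$.

For the last claim, let $C_1$ bound $|\Delta W|$, and put $f(W)=\frac12(x+C_1-W)_+^2$. Then
$$\Delta f\ge-(x+C_1-W)_+\,\Delta W+\tfrac12(\Delta W)^21_{\{W\le x\}} .$$
We have $\mathbb E_Z\Delta W\le u$ and $\mathbb E_Z(\Delta W)^2\ge T\zeta_\epsilon-Cu$. Taking stationary expectations gives $\frac12T\zeta_\epsilon\,\mathbb P(W\le x)\le(x+C)T\epsilon$. ∎

### C Proof of Lemma 3

Expanding the definition of $r^2$ gives
$$r^2=\sum_n\frac{(Q_n+\alpha_n)^2}{\gamma_n}-\frac1N\Big(W+\sum_n\alpha_n\Big)^2 .$$
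Consider one slot, condition on its past, and first omit unused service. By the choice of $\alpha_n$, the second moment of $d_n$ is $-2\lambda\alpha_np_n+\mu_n^2+\nu_n^2$. The mean change of $(Q_n+\alpha_n)^2$ is therefore
$$2Q_n(\lambda p_n-\mu_n)-2\alpha_n\mu_n+\mu_n^2+\nu_n^2=2Q_n(\lambda p_n-\mu_n)+s_n^2+o(1).$$
The mean change of $(W+\sum_n\alpha_n)^2$ is $-2\epsilon W+\zeta+o(1)$. Summing over the frame with (2) and (20) gives
$$2\mu_\Sigma c^*-2\lambda g-2T\epsilon\langle\mathbf z,\mathbf w\rangle+o(1).$$

Restoring $\mathbf U(t)$ adds $2\langle\mathbf z,\mathbf U(t)\rangle+O(\|\mathbf U(t)\|_1)$ in each slot. Whenever $U_n(t)>0$, we have $z_n=-W/N+O(1)$. This proves the first identity in (7).

The second identity follows from (20). Indeed, $\mathbf z$ differs from $(Q_n(t)/\gamma_n)_n$ by a multiple of $\mathbf 1$ plus a bounded vector, and $\langle\mathbf 1,\mathbf p(t)-\mathbf w\rangle=0$.

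For (8), let $F(s)=\int_0^sh(\epsilon\sqrt{x})\,dx$. Then
$$F'(r^2)=h(\hat r),\qquad F''(r^2)=\frac{\epsilon h'(\hat r)}{2r},\qquad F'''=O(\epsilon^4).$$
The last two derivatives vanish unless $r$ is of order $1/\epsilon$. Also $\Delta(r^2)=2rX+O(r\|\mathbf U\|_1+1)$. Taylor's formula gives
$$\Delta F(r^2)=h(\hat r)\,\Delta(r^2)+\hat rh'(\hat r)X^2+O(\|\mathbf U\|_1+\epsilon).$$
Take stationary expectations, and use (7) and $\mathbb Eu=T\epsilon$. ∎

### D Proof of Lemma 4

Differentiation gives $\partial_n\Phi=3y_n^2-3/N-2(\Phi/r)y_n$. Hence
$$\langle\nabla\Phi,\mathbb E_Z\mathbf D\rangle=3\lambda\sum_{t<T}\mathbb E_Zy_{I(t)}^2-3T\sum_n\mu_ny_n^2+\frac{3T\epsilon}N-\frac{2\Phi}r\,\mathbb E_ZX .$$
Put $a_*=T\min_n(\mu_n/\gamma_n)$. The second term is at most $-3a_*$, since $\sum\gamma_ny_n^2=1$. The third is at most $a_*$ for small $\epsilon$. The fourth is at most $C\sqrt v\le a_*+Cv$. It remains to show that $\mathbb E_Zy_{I(t)}^2\le Cv$ for each $t$.

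If every $\nu_n$ is positive, (6) gives $v\ge1/C$, and the claim follows because $\mathbf y$ is bounded.

Otherwise $\sigma>0$. Let $X_t=\sum_{s<t}\langle\mathbf y,\mathbf d(s)\rangle$, and let $V_t$ be the right side of (6) with $\mathbf a=\mathbf y$. Then
$$\operatorname{Var}_Z(X_t-X_{t-1})\le\mathbb E[A_\Sigma^2]\,\mathbb E_Zy_{I(t-1)}^2+\sum_n\nu_n^2y_n^2\le CV_t\le C\operatorname{Var}_ZX_t .$$
It follows that $\operatorname{Var}_ZX_{t-1}\le C\operatorname{Var}_ZX_t$. Backward induction from $\operatorname{Var}_ZX_T\le v$ gives $V_t\le Cv$ for every $t$. Since $\sigma_\epsilon$ is bounded away from zero, the claim follows. ∎

### E Proof of Lemma 5

For an integer $j\ge4$ and $\theta>0$, to be chosen, put
$$F(\mathbf Q)=(\hat r-\eta)_+^j\,e^{-\theta\epsilon W}.$$
By (5), its $i$th derivatives on $\mathbb R_+^N$ are $O(\epsilon^i)$ for $i\le3$. Moreover, $\nabla F=O(\epsilon\hat r)=O(\epsilon^2(1+W))$. Taylor's formula gives
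$$\mathbb E_Z\Delta F=\langle\nabla F,\mathbb E_Z\mathbf D\rangle+\tfrac12\mathbb E_Z\langle\mathbf D,\nabla^2F\,\mathbf D\rangle+O\big(\epsilon^2(1+W)u+\epsilon^3\big). \tag{21}$$
The first two terms vanish when $\hat r\le\eta$.

Otherwise, put $x=\hat r-\eta$ and $\mathbf a=(j/x)\mathbf y-\theta\mathbf 1$. Since $r$ is convex,
$$\nabla F=\epsilon F\mathbf a,\qquad \nabla^2F\succeq\epsilon^2F\Big(\mathbf a\mathbf a^{\top}-\frac j{x^2}\,\mathbf y\mathbf y^{\top}\Big).$$
The hypothesis on $\delta_R$ gives $\mathbb E_Z\mathbf D=O(\epsilon)$. Also $\sum_n\gamma_na_n^2=j^2/x^2+N\theta^2$. By (6), Assumption 3 and $\mathbf p\ge\mathbf w/2$,
$$\mathbb E_Z\langle\mathbf a,\mathbf D\rangle^2\ge(j^2/x^2+\theta^2)/C .$$
So the first two terms of (21) sum to at least
$$\epsilon^2F\Big[\frac1C\Big(\frac{j^2}{x^2}+\theta^2\Big)-C\Big(\frac j{x^2}+\frac jx+\theta\Big)\Big],$$
where $C$ does not depend on $j$ or $\theta$.

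Choose $j\ge2C^2$. The terms involving $x$ are then bounded below uniformly over $x>0$. Next choose $\theta$ so large that the bracket is at least $1$. Taking stationary expectations in (21) gives $\mathbb EF=O(B+\epsilon)\to0$.

By Lemma 1, $\epsilon W$ is tight, so $(\hat r-\eta)_+\to0$ in probability. Uniform integrability gives convergence in mean. ∎
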